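\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prob}{Problem}[section]
\newtheorem{ques}{Question}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Forecasting Is the Worst Case of Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much noise is amplified when $h$ entries of a time series of length $m$, placed in an \emph{arbitrary} manner, must be inferred from the others. The series obeys an unknown linear recurrence of order $r$ with roots on the unit circle, so it is built from sinusoids and polynomial trends. No periodicity, frequency separation or incoherence is assumed. Recovery can be impossible when $2r(h+1)>m$. For fixed $\delta>0$ and $2r(h+1)\le(1-\delta)m$, we prove that the minimax squared error on the missing entries, under the worst pattern and noise of norm $\epsilon$, is $(e^{\Theta(\Lambda)}-1)\epsilon^2$, where
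\[
\Lambda=\min\{r^2h/m,\ r\sqrt{h/m}\}+r^2/m.
\]
The same order is attained when the last $h$ entries are missing. Thus forecasting is the worst sampling pattern, up to a constant in the exponent, over essentially the whole identifiable range. It follows that $\Theta(rh+r^2h/\log^2A+r^2/\log A)$ samples are necessary and sufficient to keep the amplification below $A\ge2$ for every pattern. The core of the paper is a discrete Remez inequality for exponential sums.
\end{abstract}

\section{Introduction}
Which entries of a time series are the hardest to recover? One expects them to be the future ones, since they have data on only one side. Liu and Zhang~\cite{LZ} built a theory of forecasting on this expectation. They asked how many samples are needed to predict $h$ further ones, and approached that question through \emph{tensor completion with arbitrary sampling} (TCAS), in which the unknown entries may lie anywhere. They argued, from simulations, that little is lost in this reduction, because forecasting is about the worst pattern.

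Their model is low \emph{convolution rank}, defined by circular convolution. For a univariate series of length $m$, it confines the frequencies to multiples of $2\pi/m$. The series then wraps around, and its future is a gap between two observed stretches. A linear trend does not have this property, nor does a season whose period fails to divide $m$. We therefore study TCAS without the wrap-around. A \emph{channel} of a tensor-valued series is the scalar series obtained by fixing all indices except time.

\begin{prob}[Stable Completion with Arbitrary Sampling]\label{pb}
Let $\bL_0$ be a real tensor-valued series of length $m$. Each channel obeys an unknown linear recurrence of order $r$ with roots on the unit circle. The sampling set $\Omega$ omits at most $h$ entries of each channel, at \textbf{arbitrary} locations. Given data $\bM$ with $\|\cP_\Omega(\bM-\bL_0)\|_F\le\epsilon$, estimate the missing entries.
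\end{prob}

\begin{ques}[Worst Pattern and Sampling Size]\label{q}
What is the smallest error that can be guaranteed in Problem~\ref{pb}? Is any pattern substantially harder than forecasting? How many samples keep the error below $A\epsilon$?
\end{ques}

The guarantees in~\cite{LZ} and its successors~\cite{Liu,TCTNN,TIDT,ICNNM} are sufficient conditions for particular convex programs, and they depend on coherence parameters of the target. Bounds that hold for all frequencies come from approximation theory. A sum of $r$ sinusoids on $[0,1]$ is pointwise at most $\mathcal{O}(r)$ times its $L^2$ norm~\cite{Erd}. Chen and Price~\cite{CP} bounded its growth at distance $s\le1$ outside the interval by $\mathrm{poly}(r)e^{\mathcal{O}(sr^2\log r)}$, and R.~Zhang~\cite{Zhang} recently obtained the optimal exponent $\mathcal{O}(r\sqrt s)$. These results concern an \emph{end interval}. For an arbitrary missing set of measure $s\le1/2$, the Tur\'an--Nazarov inequality~\cite{Naz93} gives $e^{\mathcal{O}(r)}$ however small $s$ is. It also has no unrestricted discrete analogue, because a periodic train of spikes has low order and vanishes at most times. Filling the gaps one after another pays for each gap separately, which leads to the exponent $r^2h/m$.

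We shall prove that no pattern is substantially worse than the end interval. Put
\begin{equation}\label{eq:Lambda}
u=r\sqrt{h/m},\qquad a=r^2/m,\qquad \Lambda=\min\{u^2,u\}+a.
\end{equation}
Whenever $r(h+1)\le(1-\delta)m$, every series $x$ of the above kind satisfies
\begin{equation}\label{eq:intro}
\sum_{t=1}^m|x_t|^2\le e^{C_\delta\Lambda}\sum_{t\in\Omega}|x_t|^2
\end{equation}
for every $\Omega$ that omits at most $h$ times. A polynomial trend with its last $h$ entries missing shows that the order of the exponent is optimal. For instance, if $h$ is a fixed fraction of $m/r$ and $r\le m^{2/3}$, the true amplification is $e^{\Theta(\sqrt r)}$, whereas $r^2h/m$ is of order $r$.

The difficulty is that the missing entries may form blocks and arithmetic progressions at many scales, and the losses at these scales could multiply. Our proof controls them by a three-window inequality. It says, roughly, that a series which is small on $\Omega$ can grow quickly over one window only if it grows much more over the next. Near the end of the record, there is no room for this to continue. Our contributions are as follows.
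\begin{itemize}
\item[$\diamond$] We prove~\eqref{eq:intro} and a matching lower bound. To our knowledge, this is the first Remez inequality with the optimal exponent for arbitrary frequencies and arbitrary missing entries. Its range is optimal up to the factor $1-\delta$.
\item[$\diamond$] We answer Question~\ref{q}, up to constant factors in the exponent and in the sampling size. The answer does not depend on the number of channels.
\item[$\diamond$] When $h$ is below a small multiple of $m/r^2$, which is the order of the largest $h$ permitting bounded amplification, we attain the optimal error by a sequence of convex programs. For larger $h$, our optimal estimator is a non-convex fit, and we do not claim an efficient algorithm for it.
\end{itemize}

Section~\ref{sec:pre} sets up the notation and three preliminary lemmas. Section~\ref{sec:main} states and discusses the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:con} lists what remains open.

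\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Summary of Main Notations}
The numbers $m,r,h$ are positive integers, and $u,a,\Lambda$ are as in~\eqref{eq:Lambda}. Intervals of times consist of integers. For a sequence $x$, we write $\|x\|_S^2=\sum_{t\in S}|x_t|^2$, and we drop the subscript when $S=\mathbb Z$. For a single channel, $T\subset[1,m]$ is the set of missing times and $\Omega=[1,m]\setminus T$. For tensors, $\cP_\Omega$ keeps the observed entries and $\cP_\Omega^\bot$ keeps the missing ones.

A polynomial $q(z)=\sum_jq_jz^j$ acts as a filter by $(q\star x)_t=\sum_jq_jx_{t-j}$. Thus $\|q\star x\|\le\max_{|z|=1}|q(z)|\,\|x\|$. Integrals and $L^2$ norms over the circle use the measure $d\theta/2\pi$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We use the classical inequalities of Bernstein and Chebyshev and the Fej\'er--Riesz theorem (see~\cite{BE}), as well as Harnack's inequality.

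\subsection{Recurrent Series}
\begin{defn}[Order and Roots]
A sequence $x:\mathbb Z\to\mathbb C$ has order $r$ with roots $\lambda_1,\dots,\lambda_r\neq0$ if $R\star x=0$, where $R(z)=\prod_{j=1}^r(1-\lambda_jz)$. Roots may repeat, and $r$ need not be minimal. The class $\cS_r$ consists of the sequences of order $r$ whose roots have modulus one. The class $\cC_r$ consists of the real tensor-valued series of length $m$ whose channels are restrictions of members of $\cS_r$.
\end{defn}

Equivalently, $\cS_r$ consists of the sums $\sum_jP_j(t)e^{\ii\omega_jt}$ with real $\omega_j$ and polynomials $P_j$ such that $\sum_j(1+\deg P_j)\le r$. It is invariant under time reversal, and the difference of two of its members lies in $\cS_{2r}$.

\subsection{Annihilating Filter}
For a filter length $n$ and a number $w>0$, define
\begin{equation}
\kappa(w)=\frac rn+\frac r{\sqrt{nw}}.
\end{equation}
Our filter is the spectral factor of $1-\varphi$, where $\varphi$ is the two-sided reproducing filter that Ostrovskii~\cite{Ost} obtains from the Christoffel function. What we add is control of this factor inside the disc.

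\begin{lemm}\label{lem:filter}
Let $n\ge5r$ and $0<|\lambda_j|\le1$ for all $j$. There is a polynomial $q$ of degree at most $n$, divisible by $R$, such that $0<|q(z)|\le1$ for $|z|<1$. Moreover, with
\[
H(\zeta)=-\log|q(e^{\ii\zeta})|\quad(\operatorname{Im}\zeta>0),\qquad H_\infty=-\log|q(0)|,
\]
we have $H_\infty\le2^{15}r^2/n$ and
\begin{equation}\label{eq:level}
\int\min\Big\{1,\frac{H(\theta+\ii b)}{\sigma}\Big\}\frac{d\theta}{2\pi}\le C\kappa(\sigma/b)\qquad(0<b\le1,\ \sigma\ge1).
\end{equation}
\end{lemm}

\subsection{Entrywise Bounds}
The next lemma bounds the share of energy that a single entry can carry. Its $r^2/m$ part is the discrete counterpart of the bound in~\cite{Erd}.

\begin{lemm}\label{lem:entry}
Under the assumptions of Lemma~\ref{lem:filter}, if $R\star x=0$ and $w\ge1$ is an integer, then
\begin{equation}\label{eq:entry1}
|x_t|^2\le C\min\{\kappa(w),r^2/n\}\,\|x\|_{[t-n,t+w-1]}^2.
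\end{equation}
Moreover, for every $T\subset[1,m]$ with at most $h$ elements,
\begin{equation}\label{eq:entry2}
\sum_{t\in T}\sup\big\{|x_t|^2:x\in\cS_r,\ \|x\|_{[1,m]}\le1\big\}\le C\min\{u^2,u\}.
\end{equation}
\end{lemm}

This already proves~\eqref{eq:intro} for small $u$. It gives no stability once the right side of~\eqref{eq:entry2} exceeds one.

\subsection{Anchor Window}
Whatever the pattern, the observed entries control the series on some long window.

\begin{lemm}\label{lem:anchor}
Let $x$ have order $r$, let $r\le n\le m$, and let $|T|\le h$. There is an interval $W\subset[1,m]$ of length $n$ such that
\[
\|x\|_{W\cap T}^2\le\frac{rh}{m-n+1}\|x\|_W^2.
\]
\end{lemm}

\section{Analysis and Algorithms}\label{sec:main}
\subsection{Main Results}
\begin{theo}[Arbitrary Sampling]\label{thm:upper}
Let $0<\delta<1$ and $r(h+1)\le(1-\delta)m$. For every $x\in\cS_r$ and every $T\subset[1,m]$ with $|T|\le h$,
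\[
\|x\|_{[1,m]}^2\le e^{C_\delta\Lambda}\|x\|_\Omega^2,
\]
where $C_\delta$ depends only on $\delta$.
\end{theo}

Neither the exponent nor the range can be substantially improved.

\begin{theo}[Forecasting]\label{thm:lower}
If $r(h+1)\le m$ and $T=[m-h+1,m]$, then some nonzero real polynomial $x$ of degree less than $r$ satisfies
\[
\|x\|_{[1,m]}^2\ge e^{c\Lambda}\|x\|_\Omega^2.
\]
If $r(h+1)>m$, then there are a set $T$ with $|T|\le h$ and a sequence $x\in\cS_r$ that vanishes on $\Omega$ but not on $T$.
\end{theo}

Together, these theorems determine the optimal error in Problem~\ref{pb}.

\begin{theo}[Minimax Recovery]\label{thm:minimax}
Consider Problem~\ref{pb}, and suppose that $2r(h+1)\le(1-\delta)m$.
\begin{itemize}
\item[1.] For every pattern, any $\bL\in\cC_r$ with $\|\cP_\Omega(\bL-\bM)\|_F\le\epsilon$ satisfies
\[
\|\cP_\Omega^\bot(\bL-\bL_0)\|_F^2\le(e^{C_\delta\Lambda}-1)\epsilon^2.
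\]
\item[2.] If the last $h$ samples are missing, every estimator has squared error at least $(e^{c\Lambda}-1)\epsilon^2$ on the missing entries, for some admissible $\bL_0$ and $\bM$.
\end{itemize}
If instead $2r(h+1)>m$, there is a pattern under which recovery is impossible even for $\epsilon=0$.
\end{theo}

Part 1 applies to any fit of order $r$, however it was found. The theorem also shows where the reduction from forecasting to TCAS ceases to be faithful. Beyond $2r(h+1)=m$, an arithmetic progression of gaps destroys identifiability, although $2r$ consecutive noiseless samples still determine the whole future.

\begin{coro}[Sampling Size]\label{cor:size}
Let $A\ge2$. The least number $p=m-h$ of samples per channel for which error at most $A\epsilon$ can be guaranteed in Problem~\ref{pb} is, up to absolute constant factors,
\begin{equation}\label{eq:size}
rh+\frac{r^2h}{\log^2A}+\frac{r^2}{\log A}.
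\end{equation}
\end{coro}

Letting $m\to\infty$ extends the exponent $r\sqrt s$ of~\cite{Zhang} from end intervals to all sets of measure $s\le1/(2r)$.

\begin{coro}[Continuous Time]\label{cor:cont}
Let $f(t)=\sum_{j=1}^rc_je^{\ii\omega_jt}$ with real $\omega_j$, and let $B\subset[0,1]$ have Lebesgue measure $s\le1/(2r)$. Then
\[
\int_0^1|f|^2\,dt\le\exp\big(C\min\{r^2s,r\sqrt s\}\big)\int_{[0,1]\setminus B}|f|^2\,dt.
\]
\end{coro}

\subsection{On Convolutional Low-Rankness}
Suppose that $\bL_0$ has convolution rank $r$ in the sense of~\cite{LZ}, and that $r$ is smaller than the kernel size along the time axis. The first $r+1$ circular time shifts of $\bL_0$ are columns of its convolution matrix, so they are linearly dependent. Hence the minimal polynomial of the shift on $\bL_0$ has degree at most $r$. It divides $z^m-1$, and therefore $\bL_0\in\cC_r$.

On this periodic subclass, every channel satisfies $\|x\|_T^2\le(rh/m)\|x\|_{[1,m]}^2$, as in~\cite{DS}. Bounded amplification is then available up to $h$ of order $m/r$. By Theorem~\ref{thm:lower}, this is an effect of the wrap-around. Without it, the limit is of order $m/r^2$, and Theorem~\ref{thm:upper} describes the range between the two limits.

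\subsection{Optimization Algorithm}
For small $u$, the optimal error can be reached with the adaptive filters of~\cite{OHJN,Ost}, applied repeatedly. Put $n=\lfloor m/5\rfloor$ and $\gamma=2^{15}r^2/n$, and treat each channel separately. Let $y$ be the current completion, which initially equals the data on $\Omega$ and zero on $T$. For each missing time $t>m/2$, solve
\begin{equation}\label{eq:prog}
\min_{\deg\psi\le n}\|\psi\star y\|_{[t-n,t-1]},\quad\textrm{s.t. }\psi_0=1,\ \max_{|z|=1}|\psi(z)|\le e^\gamma,
\end{equation}
and propose the value $-\operatorname{Re}\sum_{j\ge1}\psi_jy_{t-j}$. For missing times $t\le m/2$, do the same in reversed time. One \emph{round} replaces all missing entries simultaneously by their proposed values. Problem~\eqref{eq:prog} is a semidefinite program of size polynomial in $m$~\cite{Dum}.

\begin{theo}[Convex Recovery]\label{thm:alg}
If $h\le cm/r^2$, then for every pattern in Problem~\ref{pb}, the completion $\bL^{(k)}$ after $k$ rounds satisfies
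\[
\|\cP_\Omega^\bot(\bL^{(k)}-\bL_0)\|_F\le Cu\epsilon+2^{-k}\|\cP_\Omega^\bot(\bL_0)\|_F.
\]
\end{theo}

The term $u\epsilon$ is optimal by Theorem~\ref{thm:minimax}.

\subsection{Discussions}
\noindent\textbf{On Damped Components:} The proof of Theorem~\ref{thm:upper} moves forward and backward from an anchor window. The forward part needs only $0<|\lambda_j|\le1$. If $r(h+1)\le m/4$, Lemma~\ref{lem:anchor} supplies an anchor of length $\lfloor m/8\rfloor$ in the first half of the record. For such roots, the same proof gives $\|x\|_{(m/2,m]}\le e^{C(1+\Lambda)}\|x\|_\Omega$. The earliest entries must be excluded, since a fast transient can hide there.

\medskip
\noindent\textbf{In What Sense Is Forecasting the Worst?} We prove that, in the range of Theorem~\ref{thm:upper}, the largest ratio $\|x\|_{[1,m]}/\|x\|_\Omega$ under any pattern is at most a fixed power of the largest ratio under forecasting. We do not prove that the last $h$ entries are the exact maximizer.

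\section{Mathematical Proofs}\label{sec:proof}
\subsection{Proof to Lemma~\ref{lem:filter}}
\begin{proof}
The multiples of $R$ of degree at most $n$ form a space of dimension $n+1-r$. Let $\{Rf_k\}$ be a basis of it that is orthonormal in $L^2$ of the circle. By Bessel's inequality, $\sum_k|Rf_k|^2\le n+1$ on the circle. By the Fej\'er--Riesz theorem, $\sum_k|f_k|^2=|f|^2$ there, for a polynomial $f$ of degree at most $n-r$ without zeros in the open disc. Set $q=Rf/\sqrt{n+1}$. Then $0<|q|\le1$ in the open disc, and
\[
\varphi(\theta)=1-|q(e^{\ii\theta})|^2\in[0,1],\qquad\int\varphi\,\frac{d\theta}{2\pi}=\frac r{n+1}.
\]
The function $U=-\log|q|$ is nonnegative, and it is the Poisson integral of its boundary values.

Divide the circle into $32n$ equal closed arcs. Each has length less than $1/(5n)$. Call an arc \emph{bad} if $\varphi>1/2$ somewhere on it. Bernstein's inequality gives $|\varphi'|\le n$, so $\varphi\ge1/4$ on a bad arc. Hence there are at most $128r<32n$ bad arcs. Group them into maximal runs $I_i$, where $I_i$ consists of $s_i$ arcs. Then $\sum_is_i\le128r$. Outside the runs, $U=-\frac12\log(1-\varphi)\le\varphi$.

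At an endpoint $z_i$ of $I_i$ we have $|q(z_i)|\ge2^{-1/2}$. Since $|q'|\le n$ in the disc, the point $z_i'=(1-\frac1{5n})z_i$ satisfies $|q(z_i')|\ge1/2$, so $U(z_i')\le1$. On $I_i$, the Poisson kernel at $z_i'$ is at least
\[
\frac{1/(5n)}{(2s_i/(5n))^2}\ge\frac n{s_i^2}.
\]
Therefore
\begin{equation}\label{eq:mass}
\mu_i:=\int_{I_i}U\,\frac{d\theta}{2\pi}\le\frac{s_i^2}n.
\end{equation}
It follows that $H_\infty=U(0)\le r/n+(128r)^2/n\le2^{15}r^2/n$.

Write $U=U_0+\sum_iU_i$, where $U_i$ is the Poisson integral of the boundary values on $I_i$, and $U_0$ accounts for the rest of the circle. The function $\min\{1,\cdot\}$ is subadditive on $[0,\infty)$, so we may treat these terms separately in~\eqref{eq:level}. The term $U_0$ contributes at most $r/n$. For $b\le1$,
\[
U_i(e^{-b+\ii\theta})\le\frac{Cb\mu_i}{\operatorname{dist}(\theta,I_i)^2}.
\]
Thus $U_i$ contributes at most
\[
C\Big(\frac{s_i}n+\sqrt{\frac{b\mu_i}\sigma}\Big)\le Cs_i\Big(\frac1n+\sqrt{\frac b{n\sigma}}\Big),
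\]
by~\eqref{eq:mass}. Summing over $i$ proves~\eqref{eq:level}.
\end{proof}

\subsection{Proof to Lemma~\ref{lem:entry}}
\begin{proof}
Let $q^\flat=\sum_{j<w}q_jz^j$ and $\tau=\sum_{j<w}|q_j|^2$. On the circle, expand $\psi=q\overline{q^\flat}=\sum_{-w<j\le n}\psi_jz^j$. This filter annihilates $x$. Also $\psi_0=\tau$ and $\|\psi\|_{L^2}^2\le\tau$, so $\|1-\psi\|_{L^2}^2\le1-\tau$. Applying the Cauchy--Schwarz inequality to $x=(1-\psi)\star x$ gives
\[
|x_t|^2\le(1-\tau)\|x\|^2_{[t-n,t+w-1]}.
\]
On the one hand, $1-\tau\le1-|q_0|^2\le2H_\infty$. On the other hand, $\sum_j|q_j|^2e^{-2j/w}\le\tau+e^{-2}(1-\tau)$. Hence, by~\eqref{eq:level} with $b=1/w$ and $\sigma=1$,
\[
(1-e^{-2})(1-\tau)\le\int\big(1-e^{-2H(\theta+\ii/w)}\big)\frac{d\theta}{2\pi}\le C\kappa(w).
\]
This proves~\eqref{eq:entry1}.

Now let $x\in\cS_r$ and $d=\min\{t,m+1-t\}$. We claim that
\[
|x_t|^2\le C\min\{r/\sqrt{md},\,r^2/m\}\,\|x\|_{[1,m]}^2.
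\]
This is trivial if $m<15r$. Otherwise, reverse time if necessary so that $d=m+1-t$, and use~\eqref{eq:entry1} with $n=\lfloor m/3\rfloor$ and $w=d$. Each value of $d$ occurs at most twice, and $\sum_{d\le h}d^{-1/2}\le2\sqrt h$. Summing over $T$ gives~\eqref{eq:entry2}.
\end{proof}

\subsection{Proof to Lemma~\ref{lem:anchor}}
\begin{proof}
The solutions of $R\star x=0$ form a shift-invariant space of dimension $r$. Their restrictions to $W_s=[s+1,s+n]$ therefore form an $r$-dimensional subspace of $\mathbb C^n$ that does not depend on $s$. Let $K_1,\dots,K_n$ be the diagonal entries of the orthogonal projection onto it. Then $\sum_iK_i=r$, and $|x_t|^2\le K_{t-s}\|x\|_{W_s}^2$ for $t\in W_s$. Since
\[
\sum_{s=0}^{m-n}\ \sum_{t\in T\cap W_s}K_{t-s}\le rh,
\]
one of the windows $W_s$ has the required property.
\end{proof}

\subsection{Proof to Theorem~\ref{thm:upper}}
We need two more lemmas. The first says that a trigonometric polynomial with few terms cannot concentrate too strongly on a few arcs. The device of finding an approximate relation among translates by counting eigenvalues is due to Nazarov~\cite{Naz93}; see also~\cite{Naz00} for Tur\'an's lemma on large subsets of the circle. We prove directly the version that we use.

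\begin{lemm}\label{lem:arcs}
Let $F$ be a trigonometric polynomial with at most $h$ terms. Let $B$ be a union of $N\ge1$ arcs of length $\beta$, where $N\beta\le1$. Then
\[
\|F\|_{L^2}\le C\exp\big(ChN\beta\log(2N)\big)\|F\|_{L^2(B^c)}.
\]
\end{lemm}
\begin{proof}
Put $\eta=\|F\|_{L^2(B^c)}$. On the span of the exponentials occurring in $F$, the quadratic form $\|\cdot\|^2_{L^2(S)}$ has trace at most $h$ times the normalized measure of $S$. If $hN\beta\le\pi$, this gives $\|F\|_{L^2}^2\le2\eta^2$. So assume $hN\beta>\pi$, and set
\[
k=\lceil hN\beta\rceil,\qquad M=\lceil2\pi k/\beta\rceil,\qquad\tau=2\pi/M.
\]
Then $\beta/2\le k\tau\le\beta$ and $M>4kN$.

Extend each arc of $B$ to the left by $\beta$, and call the resulting set $B'$. The form $\|\cdot\|^2_{L^2(B')}$ has trace at most $hN\beta/\pi$, so at most $k$ of its eigenvalues exceed $1/2$. Choose $\alpha_0,\dots,\alpha_k$ with $\sum_j|\alpha_j|=1$ such that $G=\sum_j\alpha_jF(\cdot+j\tau)$ is orthogonal to the corresponding eigenvectors. Then $\|G\|_{L^2}\le\sqrt2\|G\|_{L^2(B'^c)}\le\sqrt2\eta$. Hence $f=F\mathbf 1_B$ satisfies
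\begin{equation}\label{eq:relation}
\Big\|\sum_j\alpha_jf(\cdot+j\tau)\Big\|_{L^2}\le3\eta.
\end{equation}

Let $P(z)=\sum_j\alpha_jz^{k-j}$. We claim that every polynomial $g$ of degree less than $4kN$ satisfies
\begin{equation}\label{eq:product}
\|Pg\|_{L^2}\ge(24e^4N)^{-k}\|g\|_{L^2}.
\end{equation}
Write $P=P_*\prod_i(z-z_i)$. The normalization of $\alpha$ gives $|P_*|\prod_i(1+|z_i|)\ge1$. So, on the circle $|z|=\rho\le1$,
\[
|P(z)|\ge\prod_i\frac{|\rho-|z_i||}{1+|z_i|}\ge3^{-k}\prod_{|z_i|<2}\big|\rho-|z_i|\big|.
\]
By Chebyshev's bound for monic polynomials, the last product is at least $(8N)^{-k}$ for some $\rho$ between $1-1/(2N)$ and $1$. For this $\rho$,
\[
\|Pg\|_{L^2}\ge\|(Pg)(\rho\,\cdot)\|_{L^2}\ge(24N)^{-k}\rho^{4kN}\|g\|_{L^2},
\]
and $\rho^{4kN}\ge e^{-4k}$. This proves~\eqref{eq:product}.

Fix $\theta$, and consider the cyclic sequence $f(\theta+i\tau)$, $i\in\mathbb Z/M\mathbb Z$. Its support lies in $N$ cyclic intervals of at most $3k$ points each. Extend each of them to the left by $k$ points. The union has at most $4kN<M$ points, so it splits into maximal cyclic intervals $J$. Filtering the restriction to $J$ as in~\eqref{eq:relation} produces a sequence supported in $J$, without wrap-around. These outputs have disjoint supports, and~\eqref{eq:product} applies to each of them. Summing squares over $J$ and integrating over $\theta$, we obtain $\|f\|_{L^2}\le3(24e^4N)^k\eta$. Since $k\le2hN\beta$, the lemma follows.
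\end{proof}

The second lemma is the three-window inequality. The exponent $1/4$ matters: an exponential weight alone would give about $2/3$, and the recursion below needs less than $1/2$.

\begin{lemm}\label{lem:three}
There is an absolute constant $c_0>0$ with the following property. Let $q$ be as in Lemma~\ref{lem:filter}, and let $w\ge1$ be an integer with $\kappa=\kappa(w)\le c_0$. Let $\Delta$ be a sequence supported on at most $h$ points of $[1,3w]$, where $1\le h\le3w$. Then
\[
\|\Delta\|_{[1,2w]}\le C\exp\Big(Ch\kappa\log\frac{3ew}h\Big)\,\|q\star\Delta\|_{[1,3w]}^{3/4}\,\|\Delta\|^{1/4}.
\]
\end{lemm}
\begin{proof}
Assume $\Delta\ne0$, and put $\eta=\|q\star\Delta\|_{[1,3w]}$. Since $q_0\neq0$ and $|q|\le1$, we have $0<\eta\le\|\Delta\|$. Set
\begin{equation}\label{eq:sigma}
\sigma=1+h\kappa+\frac1{20}\log\frac{\|\Delta\|}\eta,\qquad b=\frac\sigma w,\qquad\beta=80b.
\end{equation}

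\emph{Step 1: the filter is small only on a few arcs.} The function $H$ is nonnegative and harmonic in the upper half-plane. By its Poisson representation,
\begin{equation}\label{eq:mono}
H(\theta+\ii y)/y\ \textrm{ is nonincreasing in }y>0.
\end{equation}
Let $S=\{\theta:H(\theta+\ii b)>\sigma/2\}$. If $b>1$, then~\eqref{eq:mono} and Harnack's inequality in the disc give
\[
H(\theta+\ii b)\le bH(\theta+\ii)\le3bH_\infty\le C\kappa^2\sigma.
\]
So $S$ is empty if $c_0$ is small.

If $b\le1$, take a maximal $b$-separated subset $\theta_1,\dots,\theta_N$ of $S$. By Harnack's inequality, $H(\theta+\ii b)\ge\sigma/6$ whenever $|\theta-\theta_i|\le b/2$. Thus~\eqref{eq:level} and $\sigma\ge h\kappa$ give
\begin{equation}\label{eq:count}
Nb\le C\kappa,\qquad N\le Cw/h.
\end{equation}
Let $B$ be the union of the arcs $|\theta-\theta_i|\le81b$, and let $B=\emptyset$ if $S=\emptyset$. If $\theta\notin B$ and $s$ is real with $|s|\le\beta$, then $\theta+s\notin S$. With $Q(\zeta)=q(e^{\ii\zeta})$, it follows from~\eqref{eq:mono} that
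\begin{equation}\label{eq:invQ}
|Q(\theta+\ii b+s+\ii y)|^{-1}\le e^{\sigma/2+wy/2}\qquad(\theta\notin B,\ |s|\le\beta,\ y\ge0).
\end{equation}

\emph{Step 2: a windowed transform of $\Delta$ is small outside $B$.} Define
\[
F(\zeta)=\sum_t\Delta_te^{\ii t\zeta},\qquad
Y(\zeta)=\sum_{t\le3w}(q\star\Delta)_te^{\ii t\zeta},\qquad
Z(\zeta)=\sum_{t>3w}(q\star\Delta)_te^{\ii t\zeta}.
\]
Then $F=(Y+Z)/Q$ in the upper half-plane. Let $v=w/(2\beta)$, so that $v\beta^2/2=20\sigma$, and let $G(\xi)=\sqrt{v/2\pi}\,e^{-v\xi^2/2}$. For a real number $0\le t_0\le2w$, put
\begin{equation}\label{eq:window}
F_{t_0}(\theta)=\sum_t\Delta_te^{-bt}e^{-(t-t_0)^2/(2v)}e^{\ii t\theta}
=\int_{\mathbb R}G(\xi)e^{-\ii t_0\xi}F(\theta+\ii b+\xi)\,d\xi.
\end{equation}
We bound three parts of this integral in $L^2(B^c)$, using Minkowski's inequality each time.

The range $|\xi|>\beta$ contributes at most $e^{-20\sigma}\|\Delta\|$, by the Gaussian tail bound. In the range $|\xi|\le\beta$, the term $Y/Q$ contributes at most $e^{\sigma/2}\eta$, by~\eqref{eq:invQ}.

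For the term $Z/Q$, the integrand is holomorphic in $\operatorname{Im}\xi>-b$. So we may replace the segment from $-\beta$ to $\beta$ by the path
\[
-\beta\ \to\ -\beta+\ii\beta\ \to\ \beta+\ii\beta\ \to\ \beta.
\]
At a point $\xi=s+\ii y$ of this path, we have $|e^{-\ii t_0\xi}|\le e^{2wy}$ and $\|Z(\cdot+\ii b+\xi)\|_{L^2}\le e^{-3wy}\|\Delta\|$. By~\eqref{eq:invQ}, the $L^2(B^c)$ norm of the integrand is at most
\[
\sqrt v\,e^{\sigma/2}\|\Delta\|\exp\Big(-\frac{vs^2}2+\frac{vy^2}2-\frac{wy}2\Big).
\]
Since $w=2v\beta\ge2vy$, the last exponent is at most $-v(s^2+y^2)/2\le-20\sigma$. The path has length $4\beta$, and $\beta\sqrt v=\sqrt{40\sigma}$. Adding the three parts, and using $e^{-20\sigma}\|\Delta\|\le\eta$, we find
\begin{equation}\label{eq:offB}
\|F_{t_0}\|_{L^2(B^c)}\le C\sqrt\sigma\,e^{\sigma/2}\eta.
\end{equation}

\emph{Step 3: use of sparsity.} The polynomial $F_{t_0}$ has at most $h$ terms. By~\eqref{eq:count}, the arcs of $B$ have total length $162Nb\le C\kappa\le1$ if $c_0$ is small. So Lemma~\ref{lem:arcs} and~\eqref{eq:offB} give
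\[
\|F_{t_0}\|_{L^2}\le C\exp\Big(Ch\kappa\log\frac{3ew}h\Big)\sqrt\sigma\,e^{\sigma/2}\eta.
\]
If $B$ is empty, this follows from~\eqref{eq:offB} alone. Since $\sqrt v=w/\sqrt{160\sigma}$, we can choose at most $C\sqrt\sigma$ centers $t_0$ such that each $t\in[1,2w]$ is within $\sqrt v$ of one of them. For that center, the weight on $\Delta_t$ in~\eqref{eq:window} is at least $e^{-2\sigma-1/2}$. Hence
\[
\|\Delta\|_{[1,2w]}\le C\exp\Big(Ch\kappa\log\frac{3ew}h\Big)e^{3\sigma}\eta.
\]
By~\eqref{eq:sigma}, $e^{3\sigma}=e^{3+3h\kappa}(\|\Delta\|/\eta)^{3/20}$. As $3/20\le1/4$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof, constants may depend on $\delta$. Assume $x\ne0$, and put $n=\lfloor\delta m/2\rfloor$.

Suppose first that $n<\max\{5,2/c_0\}r$. Then $m\le Cr$, so $h\le C$ and $r\le Ca$. Since $r(h+1)\le m$, there are $r$ consecutive observed entries. Run the recurrence outward from them in both directions. Its coefficients have absolute sum at most $2^r$, so each missing entry multiplies the norm of the known entries by at most $1+2^r$. Thus $\|x\|_{[1,m]}\le(1+2^r)^h\|x\|_\Omega\le e^{Ca}\|x\|_\Omega$, as required.

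From now on, $n\ge\max\{5,2/c_0\}r$, and $q$ is the filter of Lemma~\ref{lem:filter}. Note that
\begin{equation}\label{eq:kappa}
\kappa(w)\le Cr/\sqrt{mw}\qquad(1\le w\le m).
\end{equation}

\emph{Step 1: the anchor and the dyadic blocks.} We have $rh/(m-n+1)\le1-\delta/2$. So Lemma~\ref{lem:anchor} gives a window $W=[t_1,t_2]$ of length $n$ with $\|x\|_W^2\le(2/\delta)\|x\|_\Omega^2$. For $j\ge0$, define
\[
I_j=\{t\in\mathbb Z:2^j\le m+1-t<2^{j+1}\},\qquad T_j=T\cap I_j\cap(t_2,m].
\]
Let $E_j$ be the norm of $x$ on $[t_1,m]\setminus(T_0\cup\dots\cup T_{j-1})$. It is positive, because $x$ cannot vanish on $W$. Put $g_j=\log(E_j/E_{j+1})\ge0$. We have $E_0=\|x\|_{[t_1,m]}$. For $2^j>m$, we have $g_j=0$ and $E_j\le C\|x\|_\Omega$. So the task is to bound $\sum_jg_j$.

We shall use the following observation. Let $t_3\le m$, and let $\Delta$ be the restriction of $x$ to a set $D\subset(t_2,t_3]$. For $t\le t_2$, we have $(q\star\Delta)_t=0$. For $t_2<t\le t_3$, we have $(q\star\Delta)_t=-(q\star(x-\Delta))_t$, and the right side involves only times in $[t_1,t_3]$. Hence
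\begin{equation}\label{eq:resid}
\|q\star\Delta\|_{(-\infty,t_3]}\le\|x\|_{[t_1,t_3]\setminus D}.
\end{equation}

\emph{Step 2: the last few entries.} Let $j_0$ be the least $j\ge1$ with $\kappa(2^{j-1})\le c_0$. Since $r/n\le c_0/2$, we have $\ell:=2^{j_0}\le C(1+a)$. Apply~\eqref{eq:resid} with $t_3=m$ and $D=T_0\cup\dots\cup T_{j_0-1}$. Its right side is $E_{j_0}$.

Harnack's inequality gives $|1/q|\le e^{3H_\infty}$ on $|z|=1/2$. So the $i$th Taylor coefficient of $1/q$ has modulus at most $2^ie^{3H_\infty}$. As $D$ lies among the last $\ell$ times, inverting the filter gives $\|\Delta\|\le2^\ell e^{3H_\infty}E_{j_0}$. Therefore
\begin{equation}\label{eq:last}
\sum_{j<j_0}g_j\le C(1+a).
\end{equation}

\emph{Step 3: a contraction between scales.} Let $j\ge j_0$ with $2^j\le m$, and put
\[
w=2^{j-1},\qquad h_j=\min\{h,3w\},\qquad v_j=h_j\kappa(w)\log(3ew/h_j).
\]
After a shift of time, $I_j$ becomes $[1,2w]$ and $I_{j-1}$ becomes $[2w+1,3w]$. Let $\Delta$ be the restriction of $x$ to $T_j\cup T_{j-1}$. Then $\|\Delta\|\le E_{j-1}$ and $\|\Delta\|_{I_j}^2=E_j^2-E_{j+1}^2$. By~\eqref{eq:resid}, the norm of $q\star\Delta$ on $I_j\cup I_{j-1}$ is at most $E_{j+1}$. Lemma~\ref{lem:three}, with $h_j$ in place of $h$, yields
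\[
E_j\le Ce^{Cv_j}E_{j+1}^{3/4}E_{j-1}^{1/4}.
\]
Taking logarithms, we obtain
\begin{equation}\label{eq:rec1}
g_j\le C_1(1+v_j)+g_{j-1}/3.
\end{equation}

The additive constant must be removed before we sum over the scales. By~\eqref{eq:entry1}, $|x_t|^2\le C\kappa(w)E_{j-1}^2$ for $t\in T_j$. Summing over $T_j$ gives
\begin{equation}\label{eq:rec2}
1-e^{-2g_j}\le C_2v_je^{2g_{j-1}}.
\end{equation}
We distinguish three cases.
\begin{itemize}
\item If $g_{j-1}\ge6C_1$, the additive constant in~\eqref{eq:rec1} is at most $g_{j-1}/6$.
\item If $C_2e^{12C_1}v_j\ge1/2$, that constant is at most $Cv_j$.
\item Otherwise, the right side of~\eqref{eq:rec2} is at most $C_2e^{12C_1}v_j<1/2$, and so $g_j\le Cv_j$.
\end{itemize}
In every case,
\begin{equation}\label{eq:rec3}
g_j\le Cv_j+g_{j-1}/2.
\end{equation}

\emph{Step 4: summation.} By~\eqref{eq:kappa},
\[
v_j\le\begin{cases}Cu\sqrt{w/h},&3w\le h,\\ Cu\sqrt{h/w}\,\log(3ew/h),&3w>h.\end{cases}
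\]
Since $w$ runs over powers of two, $\sum_jv_j\le Cu$. Summing~\eqref{eq:rec3} gives $\sum_{j\ge j_0}g_j\le Cu+g_{j_0-1}$. Together with~\eqref{eq:last}, this shows that
\[
\|x\|_{[t_1,m]}\le e^{C(1+a+u)}\|x\|_\Omega.
\]
The same argument in reversed time, with the same window $W$, bounds $\|x\|_{[1,t_2]}$. As $u\le1+\min\{u^2,u\}$, we conclude that $\|x\|^2_{[1,m]}\le Ce^{C\Lambda}\|x\|_\Omega^2$.

Finally,~\eqref{eq:entry2} gives $\|x\|_T^2\le C\Lambda\|x\|_{[1,m]}^2$. Hence
\[
\|x\|^2_{[1,m]}=\|x\|_\Omega^2+\|x\|_T^2\le(1+C\Lambda e^{C\Lambda})\|x\|_\Omega^2\le e^{2C\Lambda}\|x\|_\Omega^2.\qedhere
\]
\end{proof}

\subsection{Proof to Theorem~\ref{thm:lower}}
The two growth rates involved are classical for polynomials in the maximum norm: $r\sqrt{h/m}$ comes from Chebyshev polynomials~\cite{BE}, and $r^2/m$ appears in~\cite{CR}. We give an $\ell_2$ argument that has no prefactor.

\begin{proof}
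Let $r(h+1)\le m$ and $p=m-h$, so that $p\ge r$. On the real polynomials of degree less than $r$, let $\nu_1\ge\dots\ge\nu_r\ge1$ be the eigenvalues of the form $\|\cdot\|_{[1,m]}^2$ relative to $\|\cdot\|^2_{[1,p]}$. We must show that $\log\nu_1\ge c\Lambda$.

Let $D(N)$ be the Gram determinant of $1,t,\dots,t^{r-1}$ on $[1,N]$, for $N\ge r$. The norms of the discrete Chebyshev polynomials~\cite[Section 2.8]{Sz} give
\[
D(N)=\prod_{k=0}^{r-1}\Big(\frac{(k!)^4}{(2k)!\,(2k+1)!}\prod_{j=-k}^k(N+j)\Big).
\]
There are $r^2$ linear factors. So, for $p\le N<m$,
\begin{equation}\label{eq:det}
D(N+1)/D(N)\ge\big(1+1/(2m)\big)^{r^2}\ge e^{a/3}.
\end{equation}

Let $\pi_0,\dots,\pi_{r-1}$ be the orthonormal polynomials on $[1,p]$ with positive leading coefficients. Their zeros are real and at most $p$, so they are positive and nondecreasing beyond $p$. The rank-one update formula for determinants gives
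\[
K:=\sum_k\pi_k(p+1)^2=D(p+1)/D(p)-1\ge e^{a/3}-1.
\]
The polynomial $g=\sum_k\pi_k(p+1)\pi_k$ has $\|g\|^2_{[1,p]}=K$, and $g\ge K$ on $T$. Thus $\nu_1\ge1+hK$, and so
\begin{equation}\label{eq:low1}
\log\nu_1\ge\max\{a/3,\ \log(1+u^2/3)\}.
\end{equation}

Next,~\eqref{eq:det} gives $\sum_i\log\nu_i=\log(D(m)/D(p))\ge u^2/3$. The sum $\sum_i(1-1/\nu_i)$ is the trace of $\|\cdot\|_T^2$ relative to $\|\cdot\|_{[1,m]}^2$. By~\eqref{eq:entry2}, it is at most $Cu$. Since $\log\nu\le(1+\log\nu)(1-1/\nu)$ for $\nu\ge1$, we obtain $u^2/3\le Cu(1+\log\nu_1)$. That is, $\log\nu_1\ge cu-1$. Using this for large $u$, together with~\eqref{eq:low1}, gives $\log\nu_1\ge c\Lambda$.

If $r(h+1)>m$, some residue class modulo $r$ meets $[1,m]$ in at least one and at most $h$ points. Take these points as $T$. The indicator of the class is annihilated by $1-z^r$, so it lies in $\cS_r$.
\end{proof}

\subsection{Proofs to Theorem~\ref{thm:minimax} and the Corollaries}
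\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The channels of $\bL-\bL_0$ lie in $\cS_{2r}$, and $\|\cP_\Omega(\bL-\bL_0)\|_F\le2\epsilon$. Doubling $r$ multiplies $\Lambda$ by at most four. Applying Theorem~\ref{thm:upper} to each channel and summing gives
\[
\|\cP_\Omega^\bot(\bL-\bL_0)\|_F^2\le4(e^{4C_\delta\Lambda}-1)\epsilon^2\le(e^{16C_\delta\Lambda}-1)\epsilon^2.
\]

For part 2, scale the polynomial $x$ of Theorem~\ref{thm:lower} so that $\|x\|_\Omega=\epsilon$. Place $x$ or $-x$ in one channel, and zero in the others. Both targets are consistent with $\bM=0$. On one of them, any estimator has squared error at least $\|x\|_T^2\ge(e^{c\Lambda}-1)\epsilon^2$.

If $2r(h+1)>m$, take the indicator of a residue class modulo $2r$ that meets $[1,m]$ in between $1$ and $h$ points. Its roots are $1$, $-1$ and $r-1$ conjugate pairs. They can be split into two sets of size $r$ that are closed under conjugation: put $1$ and $-1$ together if $r$ is even, and apart if $r$ is odd. So the indicator is a difference of two real members of $\cS_r$. These two series differ exactly on the chosen class.
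\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Suppose that $m$ is at least $K$ times~\eqref{eq:size}. For a large absolute $K$, we have $2r(h+1)\le m/2$, $u\le K^{-1/2}\log A$ and $a\le K^{-1}\log A$. So part 1 of Theorem~\ref{thm:minimax} gives error at most $A\epsilon$.

Conversely, suppose that this error can be guaranteed. Then $2r(h+1)\le m$. The proof of part 2 needs only $r(h+1)\le m$, so $c\Lambda\le\log(1+A^2)$. Since $A\ge2$, it follows that $u\le C\log A$ and $a\le C\log A$. These three conditions give the three terms of~\eqref{eq:size}. In both directions, $m/2\le p\le m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
First let $B$ be a finite union of intervals with $0<rs<2/3$. Apply Theorem~\ref{thm:upper} with $\delta=1/4$ to $x_t=f(t/m)$ and $T=\{t\in[1,m]:t/m\in B\}$. As $m\to\infty$, we have $|T|/m\to s$ and $a\to0$, and the Riemann sums converge. A general $B$ can be approximated in measure by such unions.
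\end{proof}

\subsection{Proof to Theorem~\ref{thm:alg}}
\begin{proof}
For small $c$, we have $n\ge5r$ and $\gamma\le1$. Fix a channel $x$ with current completion $y$, and put $E=\|y-x\|_{[1,m]}$. By Lemma~\ref{lem:filter}, $\psi^\circ=q/q(0)$ is feasible in~\eqref{eq:prog} and annihilates $x$. By Parseval's identity, every feasible filter satisfies $\sum_{j\ge1}|\psi_j|^2\le e^{2\gamma}-1\le Ca$.

Let $\psi$ be the minimizer for a missing time $t>m/2$, and let $I=[t-n,t-1]$. Then $\|\psi\star y\|_I\le\|\psi^\circ\star(y-x)\|_I\le e^\gamma E$, and so $\|\psi\star x\|_I\le2e^\gamma E$. Since $\psi^\circ$ also annihilates $\psi\star x$, the Cauchy--Schwarz inequality gives $|(\psi\star x)_t|\le C\sqrt aE$. Therefore
\[
\Big|x_t+\sum_{j\ge1}\psi_jy_{t-j}\Big|\le|(\psi\star x)_t|+\Big|\sum_{j\ge1}\psi_j(y-x)_{t-j}\Big|\le C\sqrt aE.
\]
The same bound holds for $t\le m/2$, by time reversal.

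Let $e_k=\|\cP_\Omega^\bot(\bL^{(k)}-\bL_0)\|_F$. Summing squares over the missing times and the channels gives $e_{k+1}\le Cu(\epsilon+e_k)$. For small $c$, we have $Cu\le1/2$, and the theorem follows by induction.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}
For series built from sinusoids and polynomial trends, we determined the order of the exponent that governs noise amplification under arbitrary sampling. Over essentially the whole identifiable range, it is the same as for forecasting. This justifies the reduction proposed in~\cite{LZ} in a model without wrap-around, and it gives the required sampling size up to constant factors.

Three problems remain open here. The first is to attain the optimal exponent in polynomial time, for arbitrary patterns, when $h$ is much larger than $m/r^2$. The second is to find the sharp constant in the exponent, including its dependence on $\delta$. The third is to extend Corollary~\ref{cor:cont} to sets of measure larger than $1/r$, where the discrete inequality fails but the continuous one may still hold.

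\end{document}
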